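\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{A Cube-Root Bound on the Effect of Arrival Variability\\ in Exponential, Autonomous-Service and\\ Series Queueing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the effect of general stationary arrival processes on the mean steady-state population of a single-class open network of single-server queues.
We treat arbitrary Markovian routing with exponential or, more generally, autonomous service, and queues in series with general i.i.d.\ service times.
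The effect is at most a universal constant times a second difference of the curve of population against load, plus a single-queue term for each arrival process.
With exponential servers, traffic intensities $\rho_j$ and one renewal arrival process with squared coefficient of variation $c_a^2$, the error in Jackson's formula is therefore $O((1+c_a^2)\ell)$ for every routing matrix, where $\ell^3=1+\sum_j\rho_j^2/(1-\rho_j)^3$.
For $K$ stations with intensities bounded away from $1$, we have $\ell=O(K^{1/3})$.
Under a moment condition, the order $\ell$ is attained in series whenever $c_a^2\ne1$ and $\ell\to\infty$.
For the non-exponential models above, a cube-root bound holds after averaging over the load.
For exponential networks with one arrival process satisfying the moment condition, we also bound the index of dispersion and the mean queue length at each station. These bounds depend on the network only through the load and feedback at that station.
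\end{abstract}

\section{Introduction}

This paper concerns performance prediction for large service systems whose demand is not Poisson.
Measured traffic is often bursty and correlated, and the modeler must decide how much that matters.
For one queue there is a classical answer \cite{K62}: a renewal arrival process with squared coefficient of variation (scv) $c_a^2$ accounts for about $c_a^2/(2(1-\rho))$ customers when the traffic intensity $\rho$ is high.
In an open queueing network (OQN), the variability is handed on from station to station, and it could conceivably cause extra congestion at all of them.

We show, for broad classes of OQNs with a few arrival processes, that it does not.
Its total effect is at most about the cube root of the congestion that is present anyway.

\subsection{Approximations and Bounds}

We first review the earlier approaches and then describe the results.

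\subsubsection{Decomposition Approximations}

With Poisson arrivals and exponential servers, the mean population is $\sum_j\rho_j/(1-\rho_j)$ \cite{J57}.
For other models, the queueing network analyzer \cite{W83} passes one variability parameter along each flow.
Suresh and Whitt \cite{SW90} found that arrival variability can travel much further than that scheme predicts.
Following Fendick and Whitt \cite{FW89}, one can instead describe a stationary flow $A$ by its \textit{index of dispersion for counts} (IDC),
\[
I_A(t)\equiv\Var(A(t))/E[A(t)],\quad t>0 .
\]
Whitt and You \cite{WY18} used robust queueing (RQ) \cite{BBY15} to convert the IDC into an approximate mean workload.
Their robust queueing network analyzer (RQNA) \cite{WY22}, which is our starting point, propagates the IDC through the network by linear equations.
It is supported by simulation and by limit theorems, but it has no error bound.
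We ask how large the effect that these equations describe can really be.

\subsubsection{Heavy-Traffic Limits and Stochastic Comparisons}

Heavy-traffic limits \cite{R84,GZ06}, and algorithms based on them \cite{DNR94}, keep the number of stations fixed.
For queues in series, there are convex-order comparisons \cite{N81} and tail bounds \cite{CM23}.
Directional convexity \cite{R86,CCP91,MS93} bounds a queue with a fluctuating arrival rate by a mixture of queues with constant rates.
That idea, in the form given by Rolski \cite{R86}, is the closest precursor of Theorems \ref{thm:main} and \ref{thm:series}.
By itself it is one-sided, and it needs a rate that stays below capacity.

\subsubsection{Many Queues in Series}

Queues in series are equivalent to last-passage percolation \cite{GW91}.
For identical exponential stations, the output becomes Poisson as the line grows \cite{MP95}, and passage times fluctuate on the cube-root scale \cite{J00,BCS06}.
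Chhita, Ferrari and Spohn \cite{CFS18} showed, for the associated exclusion process, that the variance of random initial data affects the limit law on that scale.
Thus the exponent $1/3$ is to be expected for such a line.
Those arguments use both the order of the stations and the exact solvability of the model.
Theorem \ref{thm:main} uses neither.

\subsubsection{The Cube-Root Bound}

Let $L(x)$ be the mean population under Poisson arrivals at $x$ times the actual rates, and let $L_A$ be the actual mean population.
Our main result, Theorem \ref{thm:main}, applies to arbitrary routing with autonomous service, which includes exponential service.
For one renewal arrival process it gives
\begin{equation}\label{intro}
|L_A-L(1)|\le19\,\big(L(1+\ep)+L(1-\ep)-2L(1)\big)+\frac{36+40c_a^2}{\ep}
\end{equation}
whenever $0<\ep<1$ and $L(1+\ep)<\infty$.
The network enters only through the \textit{curvature} of $L$.
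If the curvature is of order $K$, then the right side is of order $K\ep^2+1/\ep$, which is $K^{1/3}$ at the best $\ep$.
Theorem \ref{thm:series} is the analog for queues in series with general service times.

The proof imitates the given arrivals by choosing points between two Poisson processes whose rates differ by order $\ep$.
The choice necessarily depends on the Poisson points.
We make that dependence weak and control it with a correlation inequality, after which the first-order terms cancel.

For exponential servers, (\ref{intro}) becomes an explicit error bound for Jackson's formula (Corollary \ref{cor:exp}), whose order is attained in series (Theorem \ref{thm:sharp}).
For the non-exponential models $L$ is unknown, but its convexity yields a cube-root bound on average over the load (Corollary \ref{cor:avg}).
Theorem \ref{thm:flows} treats individual stations in exponential networks with one arrival process.
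One case of the model in \cite{WY22} is not covered by the cube-root bound: ordinary non-exponential service combined with general routing.
There we prove only a square-root bound, for one arrival process (Proposition \ref{prop:first} and Remark \ref{rem:sqrt}).

\subsection{Organization}

The models and their monotonicity properties are in \S\ref{sec:model}.
We prove the curvature inequalities and the cube-root bounds in \S\ref{sec:curv}, and sharpness in \S\ref{sec:sharp}.
The internal flows are treated in \S\ref{sec:flows}, and \S\ref{sec:concl} concludes.

\section{The Model and the Burst Function}\label{sec:model}

\subsection{The OQN Model}

There are $K$ single-server stations with unlimited waiting space and $m$ external arrival streams $A_{0,1},\dots,A_{0,m}$.
The streams are jointly stationary simple point processes with rates $\lambda_{0,k}\in(0,\infty)$.
Each stream has its own distribution for the station of entry.
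Routing is Markovian with matrix $P$, and $I-P$ is invertible.
The arrivals, the service mechanism and the routing are mutually independent.
We consider two service mechanisms.
\begin{itemize}
\item \textit{Ordinary service.} Each station serves in order of arrival, with its own independent sequence of positive i.i.d.\ service times of finite mean. In this case we take $m=1$.
\item \textit{Autonomous service.} Station $j$ has a point process $S_j$ of \textit{ticks}. At each tick, one customer departs if any is present. The processes $S_j$ are jointly stationary and otherwise arbitrary. Simultaneous ticks are processed in a fixed order, after any external arrivals.
\end{itemize}
Exponential service belongs to both classes, the $S_j$ then being independent Poisson processes with rates $\mu_j$.
Autonomous service also covers randomly modulated service rates and the modified systems used in heavy-traffic theory \cite{IW70}.

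We write $X(s,t]$ or $X(J)$ for the increment of a counting process $X$ over an interval, and we normalize $X(0)=0$.
For point processes, $X\subset X'$ denotes inclusion.
When $m=1$, we write $A$ for the stream and choose the time unit so that its rate is $1$.

Let $N(t)$ be the population at time $t$, starting empty, and let $L_A\equiv\lim_{t\to\infty}E[N(t)]$.
This is an increasing limit; see \S\ref{sec:mono}.
Let $L(x)$ be the same quantity when the streams are independent Poisson processes with rates $x\lambda_{0,k}$.
For any function $f$, put
\[
\Delta_\ep f\equiv f(1+\ep)+f(1-\ep)-2f(1).
\]

\subsection{The Burst Function}

For a stream $X$ with rate $\lambda$, define the \textit{burst function}
\begin{equation}\label{burst}
B(\ep)\equiv E\Big[\sup_{s\in\RR}\{|X(s)-\lambda s|-\ep\lambda|s|\}\Big],\quad0<\ep\le1 .
\end{equation}
It is nonincreasing, and it does not change when the stream is sped up.
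It is a two-sided version of the mean backlog at one constant-rate server with relative spare capacity $\ep$, which is the quantity that RQ approximates from the IDC.
Let $B_k$ be the burst function of stream $k$, and let
\[
\kappa\equiv\sum_{k=1}^m\Big(1+\sup_{0<\ep\le1}\ep B_k(\ep)\Big).
\]
In \S\ref{sec:sharp} and \S\ref{sec:flows} we assume that, for some $p>2$ and $M<\infty$,
\begin{equation}\label{moment}
\|A(t)-t\|_p\le M\sqrt t,\quad t\ge1 .
\end{equation}
This holds for renewal processes whose interarrival times have a finite $p$-th moment, and for irreducible finite-state Markov arrival processes.

We will use Kingman's bound \cite{K62}: a random walk or L\'evy process with drift $-d<0$ and variance $v$ per unit time has expected supremum at most $v/(2d)$.

\begin{lemma}\label{lem:burst}
{\em(a)} For a renewal stream with scv $c_a^2$, $B(\ep)\le(3+5c_a^2)/\ep$.

{\em(b)} Let $A$ be nondecreasing, have stationary increments and satisfy {\em(\ref{moment})}. There is $C=C(p,M)$ such that, for $t\ge1$,
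\[
\Big\|\sup_{|s|\le t}|A(s)-s|\Big\|_p\le C\sqrt t,\qquad
E\Big[\sup_{|s|\ge t}(|A(s)-s|-\ep|s|)^+\Big]\le C\ep^{1-p}t^{1-p/2},
\]
and $B(\ep)\le C/\ep$.
\end{lemma}

\paragraph{Proof.}
(a) Take rate $1$. Let $a_1$ be the first positive epoch, which has mean $(1+c_a^2)/2$, and let $U_i$ be the later interarrival times.
The supremum in (\ref{burst}) over $s\ge0$ is at most
\[
1+\sup_{n\ge0}\sum_{i\le n}(1-(1+\ep)U_i)+a_1+\sup_{n\ge0}\sum_{i\le n}((1-\ep)U_i-1).
\]
Its mean is at most $(3+c_a^2)/2+(1+\ep^2)c_a^2/\ep$. The same holds for $s\le0$.

(b) Splitting into dyadic intervals bounds the $L^p$ norm of the maximum over the integers in $[0,2^n]$ by $\sum_{k\le n}2^{(n-k)/p}M2^{k/2}\le C2^{n/2}$.
Monotonicity covers the other times.
For the second bound, apply the first on each range $2^kt\le|s|\le2^{k+1}t$, use
\begin{equation}\label{stoploss}
E[(|Y|-y)^+]\le y^{1-p}E[|Y|^p],\quad y>0,
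\end{equation}
and sum over $k$. Taking $t=\ep^{-2}$ gives the last bound. $\square$

\subsection{Monotonicity}\label{sec:mono}

The following constructions are standard. They all give the same law for the queue lengths and flows.

\begin{lemma}\label{lem:couple}
{\em(a)} Attach the routing decisions and any service times to the streams and stations, in order of use. Raising the cumulative external arrival counts then raises every cumulative flow, including the exit flow. With ordinary service, a common time shift of the arrivals shifts every flow by the same amount.

{\em(b)} With autonomous service, attach the routing decisions to the external arrivals and the ticks. Adding customers then raises every queue length, enlarges the point set of every flow, and shrinks the set of unused ticks.

{\em(c)} With autonomous service, attach an independent route to each customer and give added customers the lowest priority. The other customers are then undisturbed. A single added customer leaves each station at the first tick that the others do not use.
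\end{lemma}

\paragraph{Proof.}
With ordinary service, (a) is the monotonicity and homogeneity of Jackson-type networks \cite{BF94}: all epochs are formed from the external ones by taking order statistics and maxima and adding service times.
With autonomous service, a tick replaces the cumulative departure count $d$ of its station by $\min(d+1,a)$, where $a$ is the cumulative arrival count. So (a) follows by induction over the ticks.
For (b), a tick acts differently on two ordered states only when the smaller state has that station empty, and then the order is preserved.
For (c), the choice of the customer to be served does not depend on future routing, so it does not affect the law of the flows. $\square$

\medskip
By (b) and stationarity, $E[N(t)]$ increases in $t$ under autonomous service.
Under ordinary service this follows from (\ref{pattern}) below.
Monotonicity alone gives a first-order bound.

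\begin{proposition}\label{prop:first}
For ordinary service, one stream, any routing and $0<\ep<1$,
\[
L_A\le L(1+\ep)+B(\ep/2)+2/\ep\quad\mbox{and}\quad L(1-\ep)\le L_A+B(\ep/2)+2/\ep .
\]
\end{proposition}

\paragraph{Proof.}
Let $a$ and $a'$ be finite sets of arrival epochs up to time $t$, and let $r\equiv\sup_{s\le t}\{a(s,t]-a'(s,t]\}$. We claim that
\begin{equation}\label{pattern}
E[N^a(t)]\le E[N^{a'}(t)]+r .
\end{equation}
By Lemma \ref{lem:couple}(a), deleting the last $r$ points of $a$ lowers $N(t)$ by at most $r$, so we may assume that $r=0$.
Then, for each $n$, the $n$-th last point of $a$ is no later than that of $a'$.
Move the last $|a|$ points of $a'$ back onto $a$, and move the others to time $-T$. This can only lower $N(t)$.
With probability tending to $1$ as $T\to\infty$, the early customers leave before the first point of $a$. The service times and routing decisions that they leave unused are again i.i.d. This proves (\ref{pattern}).

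Now compare $A$ with an independent Poisson process of rate $1\pm\ep$.
Allot half of the difference in rates to each process. Kingman's bound then gives $E[r]\le B(\ep/2)+2/\ep$. $\square$

\section{The Curvature Inequalities}\label{sec:curv}

We now replace the first differences in Proposition \ref{prop:first} by a second difference.

\subsection{Arbitrary Routing}

\begin{theorem}\label{thm:main}
Consider an OQN with autonomous service. If $0<\ep<1$ and $L(1+\ep)<\infty$, then
\[
|L_A-L(1)|\le19\,\Delta_\ep L+\sum_{k=1}^m\Big(B_k(\ep/8)+\frac{12}{\ep}\Big).
\]
Moreover, $L$ is nondecreasing and convex.
\end{theorem}

We need two lemmas. Fix a horizon $T$.
An \textit{arrival pattern} $a=(a_1,\dots,a_m)$ is a finite counting measure on $\{1,\dots,m\}\times[0,T]$.
Its \textit{cost} is $\Phi(a)\equiv E[\int_0^TN(t)\,dt]$, starting empty, where the expectation is over the ticks and the routing.
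Let $D_u\Phi(a)\equiv\Phi(a+\delta_u)-\Phi(a)$ be the cost of one more arrival $u$.

\begin{lemma}\label{lem:cost}
{\em(a)} $D_u\Phi(a)$ lies in $[0,T]$ and does not decrease when points are added to $a$.

{\em(b)} Let $n_k\ge0$ be integers such that $g_k(t)\equiv n_k+a_k[0,t]-a'_k[0,t]\ge0$ for all $k$ and $t\le T$. Then $\Phi(a)\le\Phi(a')+\sum_k\int_0^Tg_k(t)\,dt$.
\end{lemma}

\paragraph{Proof.}
(a) By Lemma \ref{lem:couple}(c), $D_u\Phi(a)$ is the expected time spent in the network before $T$ by a customer who follows an independent route and moves only at unused ticks.
For a fixed route, this time increases when the set of unused ticks shrinks. Now apply Lemma \ref{lem:couple}(b).

(b) Add $n_k$ arrivals at time $0$ to $a_k$. By (a), this does not lower the cost.
By Lemma \ref{lem:couple}(a), the new pattern produces at least as many exits as $a'$ by each time $t$.
So its population exceeds that of $a'$ by at most $\sum_kg_k(t)$. $\square$

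\medskip
The next lemma is the main step. Consider one stream, written $A$, with rate $\lambda$.
Let $0<\eta\le1/2$ and suppose that $B(\eta/2)<\infty$.
Let $\Pi^-$ and $O$ be independent Poisson processes on $\RR$ with rates $(1-\eta)\lambda$ and $2\eta\lambda$, independent of $A$, and put $\Pi^+\equiv\Pi^-+O$.
We call the points of $O$ \textit{optional}.
Each optional point $u$ carries an independent mark $\zeta_u$, uniform on $\{1,\dots,r\}$, where $r\equiv\lceil1/\eta\rceil$.

\begin{lemma}\label{lem:track}
For each sign $\pm$, there is a shift-covariant rule for accepting optional points with the following properties. Let $A'$ consist of $\Pi^-$ and the accepted points.

{\em(a)} There is a stationary integer-valued process $g\ge0$ such that
\[
g(t)-g(s)=\pm\big(A(s,t]-A'(s,t]\big)\quad\mbox{and}\quad E[g(0)]\le B(\eta/2)+3/\eta .
\]

{\em(b)} Let $\pi_u$ be the probability that an optional point inserted at $u$ with a fresh mark is accepted, given $A$, $\Pi^-$ and the marked process $O$. Then $E[\pi_u]=1/2$, and adding one point to $\Pi^-$ or to $O$ changes $\pi_u$ by at most $3\eta$.
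\end{lemma}

\paragraph{Proof.}
Let $X\equiv A-\Pi^-$ for the plus sign and $X\equiv\Pi^+-A$ for the minus sign. In both cases $X$ has drift $\eta\lambda$.
The process $U(t)\equiv\inf_{s\ge t}X(s)$ is finite, integer-valued and nondecreasing.

Start at time $-n$ with $Y(-n)\equiv U(-n)$. At each later optional point $u$, let $Y$ increase by one if and only if
\begin{equation}\label{rule}
\zeta_u\le U(u)-Y(u-).
\end{equation}
Then $Y\le U\le X$, so that $g\equiv X-Y\ge0$.
For the plus sign, accept the optional points at which $Y$ jumps. For the minus sign, accept the others.
In both cases $g$ has the increments stated in (a).

To bound $g(t)$, let $w$ be the last optional point in $(-n,t]$ at which $Y$ does not jump, with $w=-n$ if there is none.
Then $Y(t)\ge U(w)-(r-1)+O(w,t]$. Hence
\begin{equation}\label{gbound}
g(t)\le r-1+\max\Big\{\sup_{s\le t}\big(X(s,t]-O(s,t]\big),\ \sup_{s\ge t}\big(-X(t,s]\big)\Big\}.
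\end{equation}
For either sign, one supremum is over increments of $A-\Pi^+$ and the other is over increments of $\Pi^--A$.
Allot the drift $\eta\lambda/2$ to $A$ and the rest to the Poisson process.
By (\ref{burst}) and Kingman's bound, the maximum has mean at most $B(\eta/2)+(1+\eta)/\eta+(1-\eta)/\eta$. Also $r-1\le1/\eta$.

The update $y\mapsto y+1\{y\le U-\zeta\}$ is nondecreasing in the integers $y$ and $U$, and it commutes with a common shift of both.
Therefore $Y(t)$ decreases as the real parameter $n$ increases, and by (\ref{gbound}) it has a finite limit.
The limit satisfies (\ref{rule}) and defines a shift-covariant rule. This proves (a).

At an inserted point $u$, the process $Y$ jumps with probability $\min\{1,(U(u)-Y(u-))/r\}$, because $U(u)$ and $Y(u-)$ do not depend on $\zeta_u$.
Now add a further point $v$, keeping $X$ unchanged to the left of $v$.
Then $X$, and hence $U$, changes by at most $1$ at every time.
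By the two properties of the update, $Y$ changes by at most $1$ before $v$ and by at most $2$ afterwards, for every $n$.
So $\pi_u$ changes by at most $3/r\le3\eta$.

Finally, $g$ is stationary and integrable, so $Y$ has the same rate $\eta\lambda$ as $X$.
Thus the accepted points have rate $\eta\lambda$, for either sign.
By the Mecke formula \cite[Theorem 4.1]{LP17}, that rate equals $2\eta\lambda E[\pi_u]$. $\square$

\paragraph{Proof of Theorem \ref{thm:main}.}
Let $\nu$ be the measure equal to $\lambda_{0,k}\,dt$ on $\{k\}\times[0,T]$.
Let $\Pi_x$ be a Poisson process with intensity $x\nu$, and let $\varphi(x)\equiv E[\Phi(\Pi_x)]$.
Conditioning on the number of points $|\Pi_x|$ shows that, for $f$ of at most linear growth,
\begin{equation}\label{deriv}
\frac{d}{dx}E[f(\Pi_x)]=\int E[D_uf(\Pi_x)]\,\nu(du)=\frac1x\,\Cov(|\Pi_x|,f(\Pi_x)).
\end{equation}
By Lemma \ref{lem:cost}(a), the smooth function $\varphi$ is nondecreasing and convex. So is $L=\lim_{T\to\infty}\varphi/T$.

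We may assume that every $B_k(\ep/8)$ is finite. Let $\eta\in[\ep/4,\ep/2]$.
Apply Lemma \ref{lem:track} to each stream, with the same sign and independent Poisson processes, and restrict to $[0,T]$.
Add the accepted points to $\Pi^-$ one at a time. Lemma \ref{lem:cost}(a) gives
\[
\sum_{u\in A'\setminus\Pi^-}D_u\Phi(\Pi^-)\le\Phi(A')-\Phi(\Pi^-)\le\sum_{u\in A'\setminus\Pi^-}D_u\Phi(\Pi^+-\delta_u).
\]
By the Mecke formula for $O$,
\begin{equation}\label{sandwich}
2\eta\int E[\pi_uD_u\Phi(\Pi^-)]\,\nu(du)\le E[\Phi(A')]-\varphi(1-\eta)\le2\eta\int E[\pi_uD_u\Phi(\Pi^+)]\,\nu(du).
\end{equation}

Let $\Pi$ be the restriction of either $\Pi^-$ or $\Pi^+$, and let $x=1-\eta$ or $1+\eta$ accordingly.
Given $\Pi$, the types and marks of its points are independent.
So, by Lemma \ref{lem:track}(b), $E[\pi_u\mid\Pi]$ changes by at most $3\eta$ when a point is added to $\Pi$.
Hence both functions $3\eta|\Pi|\pm E[\pi_u\mid\Pi]$ are increasing in $\Pi$, as is $D_u\Phi(\Pi)$.
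Square-integrable increasing functions of a Poisson process are positively correlated \cite[Theorem 20.4]{LP17}.
As in Newman's covariance inequality \cite{N80}, it follows that
\[
|\Cov(\pi_u,D_u\Phi(\Pi))|\le3\eta\,\Cov(|\Pi|,D_u\Phi(\Pi)).
\]
By (\ref{deriv}), the right side integrates against $\nu$ to $3\eta x\varphi''(x)$.
Since $E[\pi_u]=1/2$ and $x\le3/2$, (\ref{sandwich}) yields
\begin{equation}\label{twosided}
\eta\varphi'(1-\eta)-9\eta^2\varphi''(1-\eta)\le E[\Phi(A')]-\varphi(1-\eta)\le\eta\varphi'(1+\eta)+9\eta^2\varphi''(1+\eta).
\end{equation}

Let $\psi(x)\equiv\varphi(x)-\varphi(1)-(x-1)\varphi'(1)\ge0$ and $\delta\equiv\Delta_\ep\varphi=\psi(1+\ep)+\psi(1-\ep)$.
By convexity, $|\psi'(1\pm\eta)|\le2\psi(1\pm\ep)/\ep$ for $\eta\le\ep/2$.
So the first-order terms cancel: for either sign,
\[
|\varphi(1-\eta)+\eta\varphi'(1\pm\eta)-\varphi(1)|=|\psi(1-\eta)+\eta\psi'(1\pm\eta)|\le\delta .
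\]
Also $\int_{\ep/4}^{\ep/2}\varphi''(1\pm\eta)\,d\eta\le2\delta/\ep$.
For each sign we can therefore choose $\eta$ with $\varphi''(1\pm\eta)\le8\delta/\ep^2$, and then $9\eta^2\varphi''(1\pm\eta)\le18\delta$.

Let $b\equiv\sum_k(B_k(\ep/8)+12/\ep)$.
With the plus sign, Lemma \ref{lem:cost}(b) with $n_k=g_k(0)$ and the upper bound in (\ref{twosided}) give
\[
E[\Phi(A)]\le E[\Phi(A')]+bT\le\varphi(1)+19\delta+bT .
\]
With the minus sign, the roles of $A$ and $A'$ are exchanged, and
\[
E[\Phi(A)]\ge E[\Phi(A')]-bT\ge\varphi(1)-19\delta-bT .
\]
Divide by $T$ and let $T\to\infty$. $\square$

\subsection{Queues in Series with General Service Times}

Lemma \ref{lem:couple}(c) is not available under ordinary service.
In series we can use convexity in the interarrival times instead.
The reference is now $L_D(x)$, the mean population under equally spaced arrivals of rate $x$.

\begin{theorem}\label{thm:series}
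Consider $K$ queues in series with ordinary service and arbitrary service-time distributions. If $0<\ep<1$ and $L_D(1+\ep)<\infty$, then
\[
0\le L_A-L_D(1)\le\tfrac12\Delta_\ep L_D+B(\ep)+1 .
\]
Moreover, $L_D$ is nondecreasing and convex.
\end{theorem}

\paragraph{Proof.}
Let $U_1,U_2,\dots$ be the interarrival times counted backward from a typical customer, under the Palm law.
By the last-passage representation \cite{GW91} and Little's law,
\begin{equation}\label{lpp}
L_A=E\Big[\sup_{n\ge0}\{G_n-U_1-\dots-U_n\}\Big],
\end{equation}
where $G_n\ge0$ is a maximal sum of service times of that customer and its $n$ predecessors.
In particular, $L_D(x)=E[\sup_n\{xG_n-n\}]$ is nondecreasing and convex.
Since $(G_n)$ is independent of $(U_i)$, Jensen's inequality gives $L_A\ge L_D(1)$.

Suppose that $B(\ep)<\infty$, and let $\bar A(t)\equiv\inf_s\{A(s)+t-s+\ep|t-s|\}$.
The slopes of $\bar A$ lie in $[1-\ep,1+\ep]$. The process $A-\bar A$ is nonnegative and stationary, with mean at most $B(\ep)$.
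Hold customer $n$ outside the network until $\bar A$ reaches $n$.
The number held is $A-\lfloor\bar A\rfloor$, so the mean holding time is at most $B(\ep)+1$.
The new interarrival times $U'_i$ have mean $1$ and lie in $[1/(1+\ep),1/(1-\ep)]$.
Holding makes no exit earlier. Thus $L_A$ is at most $B(\ep)+1$ plus the expression (\ref{lpp}) for $(U'_i)$.

Let $h_1\ge h_2\ge\dots$ be the increments of the least concave majorant of $(G_n)$. It is finite because $L_D(1+\ep)<\infty$. Then
\[
\sup_n\{G_n-U'_1-\dots-U'_n\}\le G_0+\sum_{i\ge1}(h_i-U'_i)^+,
\]
with equality when all the $U'_i$ equal one constant.
Each term is convex in $U_i'$. So its mean can only increase if we give $U_i'$ the law with masses $(1\pm\ep)/2$ at the endpoints $1/(1\pm\ep)$.
The resulting sum is $(L_D(1+\ep)+L_D(1-\ep))/2$. $\square$

\subsection{The Cube-Root Bounds}

For exponential service, let $\lambda_j$ be the total arrival rate at station $j$, given by the traffic rate equations. Assume that $\rho_j\equiv\lambda_j/\mu_j<1$ for all $j$. Define
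\begin{equation}\label{ell}
\Gamma\equiv\sum_{j=1}^K\frac{\rho_j^2}{(1-\rho_j)^3},\qquad\ell\equiv(1+\Gamma)^{1/3},\qquad\rho_*\equiv\max_j\rho_j .
\end{equation}
Note that $\rho_j/(1-\rho_j)\le\ell$ for all $j$.

\begin{corollary}\label{cor:exp}
For exponential service, any routing matrix and any streams with $\kappa<\infty$,
\[
\Big|L_A-\sum_{j=1}^K\frac{\rho_j}{1-\rho_j}\Big|\le63\,\kappa^{2/3}\Gamma^{1/3}+\frac{24\kappa}{1-\rho_*}\le111\,\kappa\,\ell .
\]
For one renewal stream, $\kappa\le4+5c_a^2$.
\end{corollary}

\paragraph{Proof.}
Here $L(x)=\sum_jx\rho_j/(1-x\rho_j)$. For $\ep\le(1-\rho_*)/2$,
\[
\Delta_\ep L=\sum_j\frac{2\ep^2\rho_j^2}{(1-\rho_j)((1-\rho_j)^2-\ep^2\rho_j^2)}\le\frac83\ep^2\Gamma .
\]
So Theorem \ref{thm:main} bounds the error by $51\ep^2\Gamma+12\kappa/\ep$.
Take $\ep=\min\{(1-\rho_*)/2,(\kappa/\Gamma)^{1/3}\}$.
For the remaining claims, use $\kappa\ge1$, $1/(1-\rho_*)\le2\ell$ and Lemma \ref{lem:burst}(a). $\square$

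\medskip
For other service mechanisms the curve is unknown, but a bounded convex function cannot have large curvature at most points.
Let $L_A(x)$ be the mean population when the given streams are sped up by the factor $x$.

\begin{corollary}\label{cor:avg}
Let $L_0=L$ in the setting of Theorem {\em\ref{thm:main}}, and $L_0=L_D$ in the setting of Theorem {\em\ref{thm:series}}.
Suppose that $\kappa<\infty$, $0<\gamma\le1/2$ and $\bar L\equiv L_0(1+\gamma)<\infty$. Then
\[
\frac1\gamma\int_{1-\gamma}^1|L_A(x)-L_0(x)|\,dx\le50\Big(\frac{\kappa}{\gamma}\Big)^{2/3}\bar L^{1/3}+\frac{24\kappa}{\gamma}.
\]
\end{corollary}

\paragraph{Proof.}
Let $0<h\le\gamma/2$. Apply the relevant theorem at load $x$ with $\ep=h/x$. The integrand is then at most
\[
19\,\big(L_0(x+h)+L_0(x-h)-2L_0(x)\big)+12\kappa/h .
\]
The integral of the second difference telescopes, and it is at most $\int_{1-h}^1(L_0(x+h)-L_0(x))\,dx$.
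By convexity, the slope of $L_0$ is at most $2\bar L/\gamma$ up to $1+h$.
Hence the average is at most $38h^2\bar L/\gamma^2+12\kappa/h$.
Take $h=\min\{\gamma/2,(\kappa\gamma^2/\bar L)^{1/3}\}$. $\square$

\begin{remark}\label{rem:sqrt}
{\em
(The square-root bound)
For ordinary service with one stream and any routing, Proposition \ref{prop:first} gives $|L_A(x)-L(x)|\le L(x+h)-L(x-h)+2\kappa/h$.
With $\bar L=L(1+\gamma)$, the average in Corollary \ref{cor:avg} is then at most $2h\bar L/\gamma+2\kappa/h$.
Optimizing over $h\le\gamma/2$ gives $4(\kappa\bar L/\gamma)^{1/2}+4\kappa/\gamma$. \hfill$\square$
}
\end{remark}

\begin{remark}
{\em
(Many streams and long-range dependence)
For $m$ renewal streams with bounded scv's and $\rho_*$ bounded away from $1$, Corollary \ref{cor:exp} gives $O(m^{2/3}K^{1/3}+m)$.
Growth in $m$ is unavoidable, as $K$ disjoint queues show.
Theorem \ref{thm:main} is also useful when $\kappa=\infty$.
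For one stream with $B(\ep)=O(\ep^{-\alpha})$ and the same restriction on $\rho_*$, the error in Jackson's formula is $O(K^{\alpha/(\alpha+2)})$. \hfill$\square$
}
\end{remark}

\section{Sharpness for Exponential Queues in Series}\label{sec:sharp}

We now show that $\ell$ is the right scale in Corollary \ref{cor:exp}, however the traffic intensities are distributed over the stations.
Let $W$ be a two-sided standard Brownian motion.

\begin{theorem}\label{thm:sharp}
There is a universal constant $c>0$ with the following property.
Let $A$ satisfy {\em(\ref{moment})} and the functional central limit theorem $(A(n\,\cdot)-n\,\cdot)/\sqrt n\Rightarrow c_aW$, where $c_a\ge0$ and $c_a\ne1$.
For every sequence of series networks with exponential service, all $\rho_j<1$ and $\ell\to\infty$,
\[
\liminf\ \frac{L_A-\sum_j\rho_j/(1-\rho_j)}{(c_a-1)\,\ell}\ge c .
\]
\end{theorem}

\paragraph{Proof.}
The departure counts satisfy $D_j(t)=\inf_{s\le t}\{D_{j-1}(s)+S_j(s,t]\}$, with $D_0$ the input. Iterating gives the stationary population as
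\[
N=\max_{s\ge0}\{X(s)-H(s)\},\qquad H(s)\equiv\min_{-s=t_0\le\dots\le t_K=0}\ \sum_{j=1}^KS_j(t_{j-1},t_j],
\]
where $X(s)$ counts the arrivals in $[-s,0]$.
The function $X-H$ is upper semicontinuous and tends to $-\infty$, so it has a largest maximizer.
Call it $\sigma_x$ when the input is Poisson with rate $x$.
Put $\tau\equiv L'(1)$ and $\ep\equiv1/(2\ell)$.
For $|x-1|\le\ep$ we have $1-x\rho_j\ge(1-\rho_j)/2$, and so
\begin{equation}\label{Lbounds}
L''(x)\le16\Gamma\quad\mbox{and}\quad|L'(x)-\tau|\le8\ell^2 .
\end{equation}
The constants $C$ and $c$ below are universal, except in Step 3, where $C$ may depend on the law of $A$.

\textit{Step 1: the Poisson maximizer.}
We use an identity of Rains \cite{R00}, following the method of Emrah, Janjigian and Sepp\"al\"ainen \cite{EJS23}.
Fix $t\ge0$. Let $X$ be Poisson with rate $e^v$ on $[0,t]$ and rate $e^u$ beyond $t$, with all rates coupled monotonically.
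Let $E_v$ and $F_u$ be the maxima of $X(s)-X(t)-H(s)$ over $s\le t$ and over $s\ge t$.
Then $E_v$ decreases in $v$, $F_u$ increases in $u$, and $E_v\vee F_u=N-X(t)$.
Changing the rate on $[0,t]$ to $e^u$ by a likelihood ratio, and using the product form, we get
\[
E\big[e^{(v-u)(E_v\vee F_u)}\big]=e^{-(e^v-e^u)t}\prod_j\frac{1-\rho_je^u}{1-\rho_je^v}=e^{\Psi(v)-\Psi(u)},
\]
where $\Psi(y)\equiv-te^y-\sum_j\log(1-\rho_je^y)$. Note that $\Psi''(y)=e^y(L'(e^y)-t)$.

Let $h\equiv1/(8\ell)$, so that $|e^{\pm2h}-1|\le\ep$.
If $\sigma_1\ge t$, then $E_0\vee F_h=F_h\le E_{2h}\vee F_h$.
If $\sigma_1\le t$, then $E_{-h}\vee F_0=E_{-h}\le E_{-h}\vee F_{-2h}$.
By the Cauchy--Schwarz inequality, $P(Y\le Y')^2\le E[e^{-hY}]E[e^{hY'}]$. Hence
\[
P(\sigma_1\ge t)^2\le e^{\Psi(2h)-2\Psi(h)+\Psi(0)},\qquad P(\sigma_1\le t)^2\le e^{-\Psi(0)+2\Psi(-h)-\Psi(-2h)} .
\]
With (\ref{Lbounds}), these give $P(|\sigma_1-\tau|\ge(8+y)\ell^2)\le2e^{-cy}$ for $y\ge0$.
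After a change of time unit the same argument applies at rate $1+\ep$, where $\ell$ changes by a bounded factor. Thus
\begin{equation}\label{loc}
\|\sigma_x-\tau\|_2\le C\ell^2,\quad x\in\{1,1+\ep\}.
\end{equation}

An added arrival at $s$ raises $N$ by one if $s$ is at most the largest maximizer, and otherwise leaves $N$ unchanged. Added arrivals can only increase that maximizer.
So the Mecke formula gives $(x'-x)E[\sigma_x]\le L(x')-L(x)\le(x'-x)E[\sigma_{x'}]$ for $x<x'$, and therefore $E[\sigma_x]=L'(x)$.
Once $\Gamma\ge1$, it follows that
\begin{equation}\label{sep}
E[\sigma_{1+\ep}-\sigma_1]\ge2\ep\Gamma\ge\ell^2/2 .
\end{equation}

\textit{Step 2: fluid input.}
Let $G(s)\equiv s-H(s)$ and
\[
f(z)\equiv E\Big[\max_{s\ge0}\{G(s)+zW(s-\tau)\}\Big],
\]
where $W$ is independent of $H$. The function $f$ is convex.
Let $\tilde X$ be the centered Poisson input of rate $x\in\{1,1+\ep\}$.
Since $E[\tilde X(\tau)]=0$, Lemma \ref{lem:burst}(a) and (\ref{loc}) give $|E[\tilde X(\sigma_x)]|\le C\ell$.
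Also $E[G(\sigma_x)]=L(x)-(x-1)L'(x)-E[\tilde X(\sigma_x)]$.
With (\ref{Lbounds}) and Jensen's inequality, we obtain
\begin{equation}\label{near}
L(1)-C\ell\le E[G(\sigma_x)]\le f(0)\le L(1),\quad x\in\{1,1+\ep\}.
\end{equation}

Let $R_\pm\equiv\max_s\{G(s)\pm\ep(s-\tau)\}$.
By Jensen's inequality, $E[R_\pm]\le L(1\pm\ep)\mp\ep\tau\le L(1)+C\ell$.
Both are at least $R_0\equiv G(\sigma_1)-\ep|\sigma_1-\tau|$, and $E[R_0]\ge L(1)-C\ell$.
Since $R_+\vee R_-\le R_++R_--R_0$,
\begin{equation}\label{cone}
E\Big[\max_s\{G(s)+\ep|s-\tau|\}\Big]\le L(1)+C\ell .
\end{equation}

\textit{Step 3: invariance.}
Let $Z$ be either $c_aW$ or the centered, time-reversed stream $A$.
In the latter case, stationarity gives $L_A=E[\max_s\{G(s)+Z(s-\tau)\}]$.
In both cases $E[\sup_r\{|Z(r)|-\ep|r|/2\}]\le C\ell$, and the expected maximum is at least $f(0)$ by Jensen's inequality.
Comparing (\ref{near}) with (\ref{cone}), we see that the maximizer $\sigma$ satisfies $E[|\sigma-\tau|]\le C\ell^2$.
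Hence, for $\theta>0$ and any coupling of $W$ with the centered stream $Z$ that is independent of $H$,
\[
|L_A-f(c_a)|\le E\Big[\sup_r\{|Z(r)-c_aW(r)|-\theta|r|/\ell\}\Big]+C\theta\ell .
\]
By the Skorokhod representation, we can make $(Z-c_aW)(\ell^2\,\cdot)/\ell$ tend to $0$ locally uniformly, almost surely.
By the first bound in Lemma \ref{lem:burst}(b), the range $|r|\le R\ell^2$ then contributes $o(\ell)$ to the expectation.
By the second bound and its Brownian analog, the remaining range contributes at most $C\ell\,\theta^{1-p}R^{1-p/2}$.
Letting $R\to\infty$ and then $\theta\to0$ gives $L_A=f(c_a)+o(\ell)$.
For Poisson input, this reads $L(1)=f(1)+o(\ell)$.

\textit{Step 4: strict growth of $f$.}
Let $\sigma_*$ maximize $G$.
By (\ref{loc}), (\ref{sep}) and the Paley--Zygmund inequality, $P(\sigma_{1+\ep}-\sigma_1\ge\ell^2/4)\ge c$.
By (\ref{near}), the two nonnegative variables $G(\sigma_*)-G(\sigma_x)$ have means at most $C\ell$.
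So, with probability at least $c/2$, some $s\in\{\sigma_1,\sigma_{1+\ep}\}$ satisfies
\[
|s-\sigma_*|\ge\ell^2/8\quad\mbox{and}\quad G(\sigma_*)-G(s)\le C\ell .
\]
Off that event, put $s=\sigma_*$. Taking $W$ independent of these points, we get
\[
f(1)-f(0)\ge E\big[\big(W(s-\tau)-W(\sigma_*-\tau)-G(\sigma_*)+G(s)\big)^+\big]\ge c\,\ell .
\]
By convexity, $(f(c_a)-f(1))/(c_a-1)\ge f(1)-f(0)$. Step 3 completes the proof. $\square$

\begin{remark}
{\em
(Comparison with RQNA)
Take $K$ identical exponential stations in series, with $A$ as in Theorem \ref{thm:sharp}.
The departure equation of \cite{WY22} assigns to station $j$ the arrival IDC $1+w(t)^{j-1}(I_A(t)-1)$, where the weight $w(t)<1$ is increasing and does not depend on $j$.
Since $I_A$ is bounded, the supremum in the RQ formula is attained in a fixed bounded range of $t$.
With the calibration that is exact for $M/M/1$, the predicted corrections to Jackson's formula therefore decay geometrically in $j$, and their sum is bounded in $K$.
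By Corollary \ref{cor:exp} and Theorem \ref{thm:sharp}, the true sum has exact order $K^{1/3}$.
So the relative error of RQNA for the total population has exact order $K^{-2/3}$, although RQNA captures a vanishing fraction of the effect of the arrival process. \hfill$\square$
}
\end{remark}

\section{The IDCs of the Network Flows}\label{sec:flows}

Corollary \ref{cor:exp} would still allow a single station in a large network to receive very bursty traffic.
We now rule that out.
Consider exponential service and one stream.
Let $A_i$ be the stationary total arrival flow at station $i$, and let $Q_i$ be the stationary number of customers there.
Both are increasing limits, under Lemma \ref{lem:couple}(b), of systems started empty in the remote past.
Assume that $\lambda_i>0$, and let
\[
\xi_i\equiv\big((I-P)^{-1}\big)_{i,i}
\]
be the mean number of visits to $i$ by a customer who starts there.
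Then $\xi_i=1$ in a feed-forward network. Since the stream has rate $1$, we always have $\lambda_i\le\xi_i$.

\begin{theorem}\label{thm:flows}
Consider an OQN with exponential service, any routing matrix, all $\rho_j<1$, and one stream satisfying {\em(\ref{moment})}.
There is a constant $C$, depending only on $p$ and $M$, such that for every station $i$,
\[
\sup_{t>0}I_{A_i}(t)\le C\xi_i\quad\mbox{and}\quad E[Q_i]\le\frac{C\xi_i}{1-\rho_i}.
\]
\end{theorem}

The factor $\xi_i$ in the first bound is needed, because $I_{A_i}(\infty)=2\xi_i-1$ even with Poisson input.

\paragraph{Proof.}
Let $t\ge t_0\equiv\xi_i/\lambda_i\ge1$ and $v\equiv(\xi_i\lambda_it)^{1/2}$, so that $\xi_i\le v\le\lambda_it$.
Let $x=t2^{-n}\ge1$ for an integer $n\ge0$.
Let $\Pi^\pm$ be Poisson streams of rates $1\pm x/t$, independent of $A$.

\textit{Step 1: Poisson input.}
The input $\Pi^+$ may overload some stations. Following \cite{GM84}, let $\bar\lambda$ solve $\bar\lambda=(1+x/t)\lambda_0+P'(\bar\lambda\wedge\mu)$, where $\lambda_0$ is the vector of entry probabilities.
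There is a solution with $\bar\lambda\le(1+x/t)\lambda$, because the right side maps that box monotonically into itself.
Give an infinite supply of customers to each station with $\bar\lambda_j\ge\mu_j$.
The other stations form a stable Jackson network, which we take in steady state.
Let $F^+$ be the resulting flow into $i$. By Lemma \ref{lem:couple}(b), it contains the flow produced by any subset of $\Pi^+$ from an empty start.
Let $F^-$ be the stationary flow into $i$ under $\Pi^-$.

Let $F$ be either flow, let $\lambda_F\le2\lambda_i$ be its rate, and let $\phi(s)\equiv E[e^{\theta F(s)}]$.
Write $z\equiv e^\theta-1$. Then $e^{\theta F(s)}-1=z\sum_ue^{\theta F(u,s]}$, where the sum is over the points $u$ of $F$ in $(0,s]$.
So $\phi'(s)=\lambda_Fz\,\phi^0(s)$, where $\phi^0$ is the same transform started just after a typical point.
By the arrival theorem \cite{K79}, the state at that moment is the stationary state plus at most one customer at $i$.
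As in \cite{BB96}, give that customer the lowest priority.
Its returns to $i$ are bounded by an independent geometric variable with mean $\xi_i-1$.
For $|\theta|\le1/(4\xi_i)$ and either sign of $\theta$, we get
\[
\frac{\phi'(s)}{\phi(s)}\le\frac{\lambda_Fz}{1-(\xi_i-1)z}\le\lambda_F(\theta+C\xi_i\theta^2).
\]
Taking $\theta=\pm1/(4v)$ shows that
\begin{equation}\label{ref}
\|F(s)-\lambda_Fs\|_p\le Cv,\quad0\le s\le5t .
\end{equation}

\textit{Step 2: matching.}
Let $(X,X')$ be $(A,\Pi^+)$ or $(\Pi^-,A)$. Divide time into blocks of length $x$, and let $T$ be a multiple of $t$.
Match as many points of $X$ in $(0,T]$ as possible to distinct points of $X'$ in the same block or the next one.
By the deficiency form of Hall's theorem, the number left unmatched is at most
\[
\max\sum_I\big(X(I)-X'(I)-X'(J_I)\big).
\]
Here the maximum is over families of non-adjacent runs $I$ of consecutive blocks, and $J_I$ is the block that follows $I$.

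For an interval $J$, let $d(J)$ be the sum of the absolute deviations of $X(J)$ and $X'(J)$ from their means.
Then $X(J)-X'(J)\le d(J)-|J|x/t$ and $X'(J_I)\ge x-d(J_I)$.
Split each run into dyadic intervals of lengths $t2^{-k}$, $0\le k\le n$, using at most two for each $k\ge1$.
Put $x_k\equiv c\,x2^{-\alpha k}$, where $\alpha\equiv(p-2)/(4(p-1))$ and $c$ is chosen so that $3\sum_{k\ge0}x_k\le x$.
The term for $I$ is then at most the sum of $(d(J)-x_k)^+$ over its pieces and $J_I$, where $k$ is the level of $J$.
All these intervals are disjoint.
By (\ref{moment}) and (\ref{stoploss}), the expected number of unmatched points per unit time is, as $T\to\infty$, at most
\begin{equation}\label{loss}
C\sum_{k=0}^n\frac{2^k}{t}(t2^{-k})^{p/2}x_k^{1-p}\le Ct^{p/2-1}x^{1-p}.
\end{equation}

\textit{Step 3: transfer through the network.}
We pass from $X$ to $X'$ in three moves, conditionally on both inputs.
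First delete the unmatched points. By Lemma \ref{lem:couple}(c), each deletion removes on average $\lambda_i$ points from the flow into $i$.
Next move the remaining points to their partners. By Lemma \ref{lem:couple}(a) for ordinary service, each epoch of the flow moves by at most $2x$.
Finally add the other points of $X'$, which only enlarges the flow.

Average over the position of a window of length $t$ in $(0,T]$, and let $T\to\infty$. By (\ref{loss}), for $y\ge0$,
\begin{align*}
E[(A_i(t)-y)^+]&\le E[(F^+(t+4x)-y)^+]+C\lambda_it^{p/2}x^{1-p},\\
E[(y-A_i(t))^+]&\le E[(y-F^-(t-4x))^+]+C\lambda_it^{p/2}x^{1-p},
\end{align*}
where the second line assumes that $4x\le t$.
The mean of $F^+(t+4x)$ is at most $\lambda_i(t+9x)$, and the mean of $F^-(t-4x)$ is at least $\lambda_i(t-5x)$.
Using (\ref{ref}), (\ref{stoploss}) and $\lambda_i\sqrt t\le v$, we obtain
\begin{equation}\label{key}
E[(|A_i(t)-\lambda_it|-10\lambda_ix)^+]\le Cv^p(\lambda_ix)^{1-p}.
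\end{equation}
If $4x>t$, downward deviations contribute nothing to the left side, so (\ref{key}) holds in that case too.

\textit{Step 4: moments.}
We claim that
\begin{equation}\label{tail}
E[(|A_i(t)-\lambda_it|-22y)^+]\le Cv(v/y)^{p/2},\quad y\ge v .
\end{equation}
For $y\le\lambda_it$, apply (\ref{key}) with $y\le\lambda_ix\le2y$.
For $y>\lambda_it$, choose a multiple $t'$ of $t$ with $y\le\lambda_it'\le2y$, and apply (\ref{key}) with both $t$ and $x$ replaced by $t'$.
Since $u\mapsto(u-22y)^+$ is superadditive,
\[
E[(A_i(t)-22y)^+]\le\frac{t}{t'}E[(A_i(t')-22y)^+]\le Cv^2\xi_i^{p/2-1}y^{-p/2},
\]
and (\ref{tail}) follows from $\xi_i\le v$.

Let $q\equiv(p+6)/4$, so that $2<q<1+p/2$.
By (\ref{tail}), $\|A_i(t)-\lambda_it\|_q\le C(\xi_i\lambda_it)^{1/2}$ for $t\ge t_0$.
In particular, $A_i$ has rate $\lambda_i$, and $I_{A_i}(t)\le C\xi_i$ for $t\ge t_0$.
For $t<t_0$, take a multiple $t'\in[t_0,2t_0]$ of $t$. Superadditivity of the square gives $E[A_i(t)^2]\le(t/t')E[A_i(t')^2]\le C\xi_i\lambda_it$.
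This proves the first bound.

The process $A_i(t_0\,\cdot)/\xi_i$ satisfies (\ref{moment}) with exponent $q$.
Put $\ep\equiv(1-\rho_i)/2$, so that $(1+\ep)\lambda_i\le(1-\ep)\mu_i$. Then
\[
Q_i\le\sup_{s\ge0}\{A_i(-s,0]-(1+\ep)\lambda_is\}+\sup_{s\ge0}\{(1-\ep)\mu_is-S_i(-s,0]\}.
\]
By Lemma \ref{lem:burst}, the two terms have means at most $C\xi_i/\ep$ and $C/\ep$. $\square$

\section{Conclusions}\label{sec:concl}

For autonomous service with any routing, and for ordinary service in series, the effect of the arrival processes on the mean population is controlled by the curvature of the population as a function of the load.
By Little's law, the same is true of the mean total sojourn time.
A network of exponential servers with one renewal stream reacts to arrival variability no more strongly, up to a constant, than one queue with $1/(1-\rho)=\ell$.
In series that order is attained, so a decomposition algorithm for long lines should take account of the sum $\Gamma$ in (\ref{ell}).

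Three questions remain open here:
(i) whether the cube-root bound holds for ordinary non-exponential service with general routing;
(ii) whether the averaging in Corollary \ref{cor:avg} can be removed for queues in series; and
(iii) whether Theorem \ref{thm:flows} extends to non-exponential service or to an unbounded number of streams.

\end{document}
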